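# On the complexity of global stability of Metzler positive systems on non-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metzler system on a uniform hypergraph is given by one tensor, and one eigenvalue locates its stability threshold. On a non-uniform hypergraph, tensors of different orders act together, and the known layer-wise criteria are only sufficient. This paper determines the cost of finding the true threshold, namely the coupling strength at which the origin ceases to be globally stable. We assume rational weights and some self-damping at every node. On every hypergraph, the threshold can be computed to relative accuracy $\varepsilon$ in time $\varepsilon^{-1/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$. We then classify all combinations of coupling and damping orders. For some, the factor $\varepsilon^{-1/2}$ can be removed. For all others, global stability is coNP-hard, and the exponent $1/2$ is optimal under the strong exponential time hypothesis. These lower bounds hold for pairwise plus three-body interactions. They also hold for the sum of a three-body and a four-body layer whose eigenvalues all equal $-1$. Nevertheless, after a small random perturbation of the coupling strength, global stability can be decided without error in expected polynomial time.

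**Index Terms.** Hypergraphs, Metzler tensors, Positive systems, Global stability, Small-gain conditions, Computational complexity

## I. Introduction

Group interactions in epidemics, ecology and chemistry lead to polynomial systems on hypergraphs [2]. These models usually contain groups of several sizes, such as pairs and triples. The hypergraph is then non-uniform, and the vector field is a sum of homogeneous layers with one tensor for each group size.

Cui, Zhang, Jardón-Kojakhmetov and Cao [1] studied the case where each layer is a Metzler tensor. For one irreducible layer, they proved that the origin is globally stable if the Perron-H-eigenvalue is negative and unstable if it is positive. This eigenvalue can be approximated in time polynomial in the number of requested digits [4]. For several layers, they proved stability when all layers share a positive vector along which they decrease. They left general combinations of orders open and suggested an analysis through the spectra and centralities of the layers. Their later work [3] gives further sufficient conditions based on positive definiteness and copositivity.

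Another approach comes from nonlinear small-gain theory, which certifies stability by a path of positive vectors [5], [6]. The existence of such a path is proved topologically, and paths for local certificates can be constructed numerically [7]. To our knowledge, this literature gives no polynomial bound on the size or cost of a global certificate for hypergraph systems. For general polynomial vector fields, global stability is NP-hard [8] and even undecidable [9], but those results do not cover Metzler systems. It is therefore natural to ask which combinations of Metzler tensors admit an efficient replacement for the Perron eigenvalue.

This paper makes four contributions, under the assumption that every node has some self-damping. Firstly, on a strongly connected hypergraph, we show that a short chain of positive vectors certifies stability arbitrarily close to the true threshold. Its length does not depend on the weights (Theorem 2). Secondly, we compute the threshold on an arbitrary hypergraph with rational weights, at a cost of order $\varepsilon^{-1/2}$ up to polynomial factors (Theorem 3). Thirdly, and this is the main result, we prove a dichotomy over all combinations of orders (Theorem 4). Either the cost is polynomial in $\log(1/\varepsilon)$, or stability is coNP-hard and the exponent $1/2$ cannot be improved unless the strong exponential time hypothesis fails. Finally, we show that the hardness persists for two stable layers with fixed spectra (Theorem 5).

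*Notation:* $\mathbb R^n_+$ is the closed nonnegative orthant. Inequalities, minima, maxima and exponentials of vectors are componentwise, and $x>y$ means $x_i>y_i$ for all $i$. We write $x^{[s]}=(x_i^s)_i$ and $x^\alpha=\prod_j x_j^{\alpha_j}$. For a scalar $s>0$ and a vector $v$, we write $s^vx=(s^{v_i}x_i)_i$. Logarithms are natural, and $\log^+t=\max(0,\log t)$. GAS means globally asymptotically stable in $\mathbb R^n_+$.

## II. Preliminaries on tensors and hypergraphs

A tensor $A$ of order $k+1$ and dimension $n$ defines the vector field
$$(Ax^k)_i=\sum_{i_1,\dots,i_k}A_{ii_1\cdots i_k}x_{i_1}\cdots x_{i_k}.$$
We call $k$ its *degree*. The tensor is *Metzler* if its off-diagonal entries are nonnegative. The identity tensor $\mathcal I$ satisfies $\mathcal Ix^k=x^{[k]}$, and eigenvalues are defined by $Ax^k=\lambda x^{[k]}$ with $x\neq\mathbf 0$. The spectral radius of a nonnegative tensor $B$ is given by [11]
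$$\rho(B)=\max\{r:\ Bx^k\ge rx^{[k]}\text{ for some nonzero }x\ge\mathbf 0\}.\tag{1}$$

Consider $\dot x=\sum_{k=1}^dA_kx^k$ with Metzler tensors $A_k$. Write $A_k=B_k-D_k$, where $B_k$ is nonnegative and $D_k$ is nonnegative and diagonal. With a coupling strength $\beta>0$, we obtain
$$\dot x=f(x)=\beta P(x)-q(x),\qquad P(x)=\sum_kB_kx^k,\quad q(x)=\sum_kD_kx^k.\tag{2}$$
The original system corresponds to $\beta=1$. The orthant is invariant, and the *damping* $q_i$ depends on $x_i$ only.

**Assumption 1.** No $q_i$ is the zero polynomial.

This assumption holds throughout. Without it some state is nondecreasing, so the origin is not GAS. We denote the degree of $q_i$ by $k_i$ and its leading coefficient by $\bar q_i$.

Write $P_i(x)=\sum_{\alpha\in E_i}c_{i\alpha}x^\alpha$ with $c_{i\alpha}>0$. Each $\alpha\in E_i$ is a hyperedge with tail $i$, whose heads are the nodes $j$ with $\alpha_j>0$. The *components* of the hypergraph are the strong components of the digraph with an arc from each tail to each of its heads. The hypergraph is *strongly connected* if it has one component and no $E_i$ is empty. This does not require any individual layer to be irreducible.

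In statements about algorithms, the input is the list of nonzero rational entries of the $B_k$ and $D_k$, with their indices. Its bit length is $L$. The strong exponential time hypothesis (SETH) [10] implies the following: for no $c<1$ can satisfiability of CNF formulas $\Phi$ in $m$ variables be decided in time $2^{cm}\operatorname{poly}(|\Phi|)$.

We recall three standard tools.

**Lemma 1** (comparison [12, App. B]). Let $g$ be continuously differentiable, with $g_i$ nondecreasing in $x_j$ for $j\ne i$. If $\dot z\le g(z)$, $\dot x\ge g(x)$ and $z(0)\le x(0)$, then $z(t)\le x(t)$ as long as both are defined.

**Lemma 2** (cf. [5]). Let $g:\mathbb R^n_+\to\mathbb R^n$ be continuous, with $g_i(x)\ge0$ whenever $x_i=0$. Suppose that no nonzero $x$ satisfies $g(x)\ge\mathbf 0$. Then, for every $s>0$, there is $x>\mathbf 0$ with $\sum_ix_i=s$ and $g(x)<\mathbf 0$.

This is the Knaster–Kuratowski–Mazurkiewicz theorem applied to the open sets $\{g_i<0\}$.

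**Lemma 3** ([13, Thm. 6.4.9]). Let a polyhedron in $\mathbb R^n$ be defined by rational inequalities of bit length at most $\varphi$ each, and suppose it has a polynomial-time separation routine. Given a rational $c$, one can detect that the polyhedron is empty, or find a maximizer of $c^\top y$, or find a recession direction $v$ with $c^\top v\ge1$. The time is polynomial in $n$, $\varphi$ and the length of $c$.

## III. The critical coupling on a non-uniform hypergraph

Define the *critical coupling*
$$\beta_c=\sup\{\beta>0:\text{ the origin of (2) is GAS}\},\qquad\sup\emptyset=0.$$
By Lemma 1, the origin is GAS for every $\beta<\beta_c$. In this section we express $\beta_c$ through a static quantity.

A *witness of level $r$* is a nonzero $x\ge\mathbf 0$ with $P(x)\ge rq(x)$. In analogy with (1), let
$$\rho=\sup\{r\ge0:\text{ there is a witness of level }r\}\in[0,\infty].$$

The number $\rho$ does not detect every finite escape. For example, $\dot x_1=-x_1$, $\dot x_2=-x_2+x_1x_2^2$ has $\rho=0$, yet some of its solutions blow up. We therefore need a structural condition.

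For a component $C$, let $\alpha_C$ be the restriction of $\alpha$ to $C$, and let $\bar\alpha=\sum_{j\notin C}\alpha_j$. Call the system *admissible* if every component $C$ has vectors $v,w\in\mathbb R^C$, with $v>\mathbf 0$, such that
$$\alpha_C^\top v\le k_iv_i\qquad(i\in C,\ \alpha\in E_i),\tag{3}$$
$$\alpha_C^\top w+\bar\alpha\le k_iw_i\qquad(i\in C,\ k_i\ge2,\ \alpha\in E_i).\tag{4}$$
These are linear programs, and they do not involve the weights.

**Theorem 1.** Consider system (2).

a) If $\beta\rho>1$, the origin is not GAS.

b) If the system is admissible and $\beta\rho<1$, the origin is GAS.

c) If the system is not admissible, then for every $\beta>0$ some solution blows up in finite time.

Hence $\beta_c=1/\rho$ for admissible systems, and $\beta_c=0$ otherwise. On a strongly connected hypergraph, $\beta_c=1/\rho$ in both cases.

*Proof.* For a), there is a nonzero $x\ge\mathbf 0$ with $f(x)\ge\mathbf 0$. By Lemma 1, the solution starting at $x$ stays above $x$.

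For the other statements, fix a component $C$. For $i\in C$, let $f_i(x,u)$ be the value of $f_i$ when the state on $C$ is $x$ and all other states equal the scalar $u$. If $v$ satisfies (3), call a hyperedge *tight* when equality holds in (3), and put
$$g_i(x,u)=\beta\sum_{\alpha\in E_i\text{ tight}}c_{i\alpha}x^{\alpha_C}u^{\bar\alpha}-\bar q_ix_i^{k_i}.$$
For fixed $x$ and $u$,
$$f_i(s^vx,u)=s^{k_iv_i}\big(g_i(x,u)+o(1)\big)\qquad(s\to\infty).\tag{5}$$

*Proof of b).* Lemma 2 gives arbitrarily small $x>\mathbf 0$ with $f(x)<\mathbf 0$. The boxes $[\mathbf 0,x]$ are invariant, so the origin is stable.

Next, every bounded solution converges to the origin. Indeed, let $\bar x=\limsup_{t\to\infty}x(t)$. By the fluctuation lemma [14], for each $i$ there is a sequence of times tending to infinity along which $x_i\to\bar x_i$ and $\dot x_i\to0$. Thus $q(\bar x)\le\beta P(\bar x)$, which forces $\bar x=\mathbf 0$. The same argument applies to any subsystem that does not depend on the remaining nodes.

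We prove boundedness by induction over the components. Suppose that all outside states on which $C$ depends are bounded and tend to zero. If $g(x,0)\ge\mathbf 0$ for a nonzero $x$, then $s^vx$, extended by zeros, is a witness of level $(1-o(1))/\beta$. This contradicts $\beta\rho<1$. Lemma 2 and continuity therefore give $\xi>\mathbf 0$ and $u_0>0$ with $g(\xi,u_0)<\mathbf 0$.

Choose $\theta\ge1$ such that the inputs to $C$ never exceed $\theta u_0$, and let $\zeta=\theta^w\xi$. By (4),
$$g_i(\zeta,\theta u_0)\le\theta^{k_iw_i}g_i(\xi,u_0)<0\qquad\text{if }k_i\ge2.$$
By (5), for large $s$ the value $f_i(s^v\zeta,\theta u_0)$ is negative if $k_i\ge2$, and is $O(s^{v_i})$ if $k_i=1$. For large $s_0$ and $K$, Lemma 1 shows that the state on $C$ stays below $(s_0e^{Kt})^v\zeta$. In particular, it exists for all time.

After a finite time the inputs stay below $u_0$. By (5), the box $[\mathbf 0,s^v\xi]$ is then invariant for every large $s$. Hence the state on $C$ is bounded.

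*Proof of c).* Let $C$ violate admissibility. We first find $v>\mathbf 0$, a nonzero $\xi\ge\mathbf 0$ and $u,\eta>0$ such that
$$f_i(s^v\xi,u)\ge v_i\xi_is^{v_i+\eta}\qquad(i\in C,\ s\text{ large}).\tag{6}$$
Where $\xi_i=0$, this inequality is automatic.

Suppose that (3) has no positive solution. Define $T(v)_i=\max_{\alpha\in E_i}\alpha_C^\top v/k_i$. Brouwer's theorem, applied to $v\mapsto(v+T(v))/\|v+T(v)\|_1$ on the simplex, gives a nonzero $v\ge\mathbf 0$ with $T(v)=\mu v$. A zero entry of $v$ would propagate along all arcs of $C$. Hence $v>\mathbf 0$, and so $\mu>1$. Now $f_i(s^v\mathbf 1,1)$ grows like $s^{\mu k_iv_i}$, and (6) follows. If the hypergraph is strongly connected, the vectors $s^v\mathbf 1$ are witnesses of unbounded level, so $\rho=\infty$.

Suppose instead that $v>\mathbf 0$ satisfies (3) but (4) is infeasible. This cannot occur on a strongly connected hypergraph, where $w=\mathbf 0$ solves (4). The inequalities (4) for tight hyperedges are already infeasible, because adding a large multiple of $v$ to $w$ enforces all the others. Farkas' lemma gives $m_{i\alpha}\ge0$, indexed by tight hyperedges with $k_i\ge2$, such that
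$$\sum m_{i\alpha}(\alpha_C-k_ie_i)=\mathbf 0,\qquad\sum m_{i\alpha}\bar\alpha>0,$$
where $e_i$ is the $i$th unit vector.

Put $\tilde g_i(x)=g_i(x,u)-\bar q_ix_i^{k_i}$ if $k_i\ge2$, and $\tilde g_i(x)=-x_i$ if $k_i=1$. If $\tilde g(x)<\mathbf 0$, then $x>\mathbf 0$, and each of the indexed hyperedges satisfies
$$\beta c_{i\alpha}x^{\alpha_C-k_ie_i}u^{\bar\alpha}<2\bar q_i.$$
Raising these inequalities to the powers $m_{i\alpha}$ and multiplying them eliminates $x$ and bounds $u$. For larger $u$, Lemma 2 gives a nonzero $\xi$ with $\tilde g(\xi)\ge\mathbf 0$. On the support of $\xi$ we have $k_i\ge2$ and $g_i(\xi,u)>0$. Thus (5) gives (6).

Finally, start all states outside $C$ at $2u$. Since $\dot x_j\ge-q_j(x_j)$, they cannot fall below $u$ before a time $t_0>0$ that is independent of the state on $C$. Let $\dot s=s^{1+\eta}$, with $s(0)$ so large that (6) holds and $s$ blows up before $t_0$. Start the state on $C$ at $s(0)^v\xi$. By (6) and Lemma 1 it stays above $s(t)^v\xi$, so the solution blows up. ∎

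**Remark 1.** The condition $\beta\rho<1$ is a strict small-gain condition in the sense of [5], [6]. The aggregation functions of [5] exclude products of states, which is why we gave a direct proof. Theorem 1 does not yet provide an efficient test, since $\rho$ is defined by a nonconvex problem on an unbounded set.

## IV. Chains of positive vectors

In this section the hypergraph is strongly connected. We use the coordinates $x=e^y$ and put
$$p_i(y)=\log P_i(e^y),\qquad\phi_i(y_i)=\log q_i(e^{y_i}).$$

Take points $y^{(0)}\ge\dots\ge y^{(N)}$ and directions $v^+,v^->\mathbf 0$. They define a polygonal line made of the ray $y^{(0)}+\mathbb R_+v^+$, the segments between consecutive points, and the ray $y^{(N)}-\mathbb R_+v^-$. We call it a *chain of level $r$ and length $N$* if $P(e^y)\le rq(e^y)$ at all its points. The common positive vector of [1, Thm. 5] is a chain of level below one, with $N=0$ and $v^\pm=\mathbf 1$.

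**Lemma 4.** If there is a chain of level $r$, then $\rho\le r$.

*Proof.* Let $x$ be a witness of level $r'$. Move down the chain to the first point $z=e^y$ at which $z>x$ fails. Then $z\ge x$, and $z_i=x_i>0$ for some $i$. Hence $r'q_i(x_i)\le P_i(x)\le P_i(z)\le rq_i(x_i)$. ∎

To construct chains we use the following approximation, which is proved in the Appendix.

**Lemma 5.** Let $1/\delta$ be a positive integer. There are functions $\pi_i:\mathbb R^n\to\mathbb R$ and $\psi_i:\mathbb R\to\mathbb R$ with the following properties.

1. $p_i-\delta\le\pi_i\le p_i$ and $\phi_i-\delta\le\psi_i\le\phi_i$.
2. Each function is the maximum of finitely many nondecreasing rational affine functions of bit length $\operatorname{poly}(L,\log(1/\delta))$. At each point, one affine function attaining the maximum is designated as the *piece* at that point. At rational points it is computable in polynomial time.
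3. $\psi_i$ has at most $1+9d^{3/2}\delta^{-1/2}$ distinct pieces, and only one if $q_i$ is a monomial. At all large arguments its piece is the same explicit function of slope $k_i$, called the *top piece*.

Fix a rational $\lambda$. For a choice $\ell=(\ell_1,\dots,\ell_n)$ of one piece of each $\psi_i$, let
$$\Omega(\ell)=\{y:\ \pi_i(y)\le\lambda+\ell_i(y_i)\text{ for all }i\}.$$
This polyhedron may have exponentially many facets, but Lemma 3 applies to it. Its points satisfy $P(e^y)\le e^{\lambda+\delta}q(e^y)$. It is closed under componentwise minima, because $\pi_i$ is nondecreasing and $\ell_i$ depends only on $y_i$. The same then holds for its recession cone.

The following procedure either returns a chain or *rejects*.

- **Step 0.** Let each $\ell_i$ be the top piece. Maximize $t$ subject to $y\in\Omega(\ell)$ and $y\ge t\mathbf 1$. If this program is infeasible or bounded, reject. Otherwise record a point $y\in\Omega(\ell)$ and a recession direction $v^+>\mathbf 0$.
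- **Step 1.** Compute $\mu_i=\inf\{z_i:z\in\Omega(\ell)\}$ for all $i$, and let $I=\{i:\mu_i>-\infty\}$. If $I$ is empty, let $-v^-$ be the minimum of the $n$ recession directions found, and return the chain.
- **Step 2.** If $\ell_i(\mu_i)=\psi_i(\mu_i)$ for all $i\in I$, reject.
- **Step 3.** Replace $y$ by the minimum of $y$ and the minimizers found in Step 1, and record it. For each $i\in I$ with $\ell_i(\mu_i)<\psi_i(\mu_i)$, replace $\ell_i$ by the piece at $\mu_i$. Go to Step 1.

**Lemma 6.** Step 3 is executed at most $9nd^{3/2}\delta^{-1/2}$ times, and never if all $q_i$ are monomials. A returned chain has level $e^{\lambda+\delta}$. If the procedure rejects, then $\rho\ge e^{\lambda-\delta}$.

*Proof.* In Step 3, the old and new points both lie in the old polyhedron, and so does the segment between them. The new point has $y_i=\mu_i$ for $i\in I$. The replacements increase $\ell_i(y_i)$, so this point also lies in the new polyhedron. The two rays lie in the first and last polyhedra. This proves the claim about the level.

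At all times, $\ell_i$ agrees with $\psi_i$ at some point $t_i\ge y_i$. A replacement $\ell_i'$ satisfies $\ell_i'(\mu_i)>\ell_i(\mu_i)$ and $\ell_i'(t_i)\le\ell_i(t_i)$, where $t_i\ge\mu_i$. Its slope is therefore strictly smaller. No piece is used twice, and Lemma 5 gives the count.

Suppose the procedure rejects in Step 2. For each $R>0$, closure under minima gives $z\in\Omega(\ell)$ with $z_i=\mu_i$ on $I$ and $z_j\le-R$ outside $I$. For $i\in I$, the $i$th constraint holds with equality. Otherwise $z_i$ could be lowered slightly without violating any constraint. Hence
$$p_i(z)\ge\pi_i(z)=\lambda+\psi_i(\mu_i)\ge\lambda-\delta+\phi_i(\mu_i).$$
As $R\to\infty$, the vector $e^z$ converges to a witness of level $e^{\lambda-\delta}$ with support $I$.

Suppose it rejects in Step 0. Choose $U$ so large that no point of $\Omega(\ell)$ lies above $U\mathbf 1$, and that $\ell_i=\psi_i$ on $[U,\infty)$ for all $i$. Put $T_i(y)=\ell_i^{-1}(\pi_i(y)-\lambda)$ and iterate
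$$z^{(0)}=U\mathbf 1,\qquad z^{(j+1)}=\max\big(U\mathbf 1,T(z^{(j)})\big).$$
This sequence is nondecreasing. A finite limit would be a point of $\Omega(\ell)$ above $U\mathbf 1$, so some coordinate tends to infinity. All coordinates are at least $U$, and $\pi_i\ge p_i-\delta$. Thus, if a head of a hyperedge tends to infinity, so does its tail. By strong connectivity, all coordinates do.

For large $j$ we therefore have $T(z^{(j)})=z^{(j+1)}\ge z^{(j)}$. This says $\pi_i(z^{(j)})\ge\lambda+\psi_i(z^{(j)}_i)$ for all $i$, and again gives a witness of level $e^{\lambda-\delta}$. ∎

**Theorem 2.** Let the hypergraph be strongly connected and let $\rho<\infty$. Then $\rho$ is the infimum of the levels of all chains. For every $\varepsilon\in(0,1]$ there is a chain of level $e^\varepsilon\rho$ and length at most $18nd^{3/2}\varepsilon^{-1/2}$.

*Proof.* The vector $\mathbf 1$ shows that $\rho>0$. Choose an integer $1/\delta\in[3/\varepsilon,4/\varepsilon]$ and a rational $\lambda$ with $\delta<\lambda-\log\rho<2\delta$. By Lemma 6 the procedure cannot reject, so it returns the required chain. Lemma 4 gives the opposite inequality. ∎

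**Example 1.** Consider
$$\dot x_1=-x_1-x_1^2+\beta x_2,\qquad\dot x_2=-x_2+\beta(x_1+x_1^2).$$
Here $\rho=1$, so the origin is GAS for $\beta<1$. The quadratic layer is $(-x_1^2,\beta x_1^2)$, so there is no common positive vector for any $\beta>0$.

A chain of level $e^\varepsilon$ satisfies $|y_2-\phi_1(y_1)|\le\varepsilon$, and $\phi_1''\ge1/6$ on $[0,1]$. If a straight part of the chain covers a subinterval of $[0,1]$ of length $h$, a second difference gives $h^2/24\le4\varepsilon$. Hence $N+2\ge\varepsilon^{-1/2}/10$, and the exponent in Theorem 2 is optimal.

**Remark 2.** The procedure combines the condensation of posynomials [16] with policy iteration for monotone maps [15]. Its running time is controlled because each choice concerns a function of one variable, and that variable only decreases.

## V. Computation of the critical coupling

To *compute $\beta_c$ to accuracy $\varepsilon$* means to report correctly that $\beta_c=0$ or that $\beta_c=\infty$, or else to return a rational interval of length at most $\varepsilon$ that contains $\log\beta_c$.

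**Theorem 3.** For every system (2) with rational weights, on an arbitrary hypergraph, $\beta_c$ can be computed to accuracy $\varepsilon\in(0,1]$ in time
$$\operatorname{poly}\big(L,\log(1/\varepsilon)\big)\,\varepsilon^{-1/2}.$$
If every $q_i$ is a monomial, the factor $\varepsilon^{-1/2}$ can be omitted.

*Proof.* Admissibility is checked by linear programming. By Theorem 1, it remains to compute $\rho$.

Delete every hyperedge that has a head outside the component of its tail. This does not change $\rho$. Indeed, given a witness, choose a component that meets its support and from which no other such component can be reached. The restriction of the witness to this component has the same level after the deletion. Repeat until nothing is deleted. What remains is a disjoint union of strongly connected hypergraphs and of isolated nodes without hyperedges. The latter have $\rho=0$, and $\rho$ is the maximum over the parts. We may thus assume strong connectivity.

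Choose an integer $\Lambda=O(L)$ such that every $P_i$ and $q_i$ is within a factor $e^\Lambda$ of the largest of its monomials, taken with coefficient one. The vector $\mathbf 1$ gives $\rho\ge e^{-2\Lambda}$. If $x$ is a witness of level $r>e^{2\Lambda}$, then $x^{[s]}$ is a witness of level $(re^{-2\Lambda})^se^{-2\Lambda}$ for all $s>0$. Hence either $|\log\rho|\le2\Lambda$ or $\rho=\infty$.

Take $1/\delta=\lceil3/\varepsilon\rceil$. By Lemmas 4 and 6, each run of the procedure establishes $\log\rho\le\lambda+\delta$ or $\log\rho\ge\lambda-\delta$. One run with $\lambda=2\Lambda+2$ decides whether $\rho$ is finite. If it is, $O(\log(\Lambda/\delta))$ bisection steps locate $\log\rho$ in an interval of length $3\delta$.

Each round of the procedure solves $n$ linear programs. Their bit lengths are bounded independently of the round, and every coordinate of $y$ comes from a solution of such a program. Lemmas 3 and 6 give the time bound. ∎

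Since the exponent is smaller than one, systems close to the threshold contribute little to the average cost.

**Corollary 1.** Fix rational $P$ and $q$. Let $\log\beta$ be uniform on $[-\sigma,\sigma]$, where $1/\sigma$ is a positive integer, and let its digits be read on demand. Then one can decide whether the origin of (2) is GAS, without error, in expected time polynomial in $L$ and $1/\sigma$.

*Proof.* The cases $\beta_c\in\{0,\infty\}$ are detected at once. Otherwise, for $j=1,2,\dots$, enclose $\log\beta_c$ and $\log\beta$ in intervals of length $2^{-j}$, and stop when the intervals are disjoint. Stage $j+1$ is reached with probability at most $2^{1-j}/\sigma$. It costs $\operatorname{poly}(L,j,\log(1/\sigma))\,2^{j/2}$. Summing over $j$ gives the claim. ∎

## VI. A dichotomy for combinations of orders

Fix finite nonempty sets $S^+$ and $S^-$ of positive integers. Let $\mathcal C(S^+,S^-)$ be the class of systems (2) with rational weights whose coupling degrees lie in $S^+$ and whose damping degrees lie in $S^-$. Call the pair $(S^+,S^-)$ *mixed* if
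$$|S^-|\ge2,\qquad\min S^+<\max S^-,\qquad\max S^+>\min S^-.$$
For instance, the systems $\dot x=A_1x+A_2x^2$ correspond to the mixed pair $S^+=S^-=\{1,2\}$.

**Theorem 4.** Consider the class $\mathcal C(S^+,S^-)$.

a) If the pair is not mixed, $\beta_c$ can be computed to accuracy $\varepsilon$ in time $\operatorname{poly}(L,\log(1/\varepsilon))$.

b) If the pair is mixed, the following hold, even for strongly connected hypergraphs.

- Deciding whether the origin is GAS at $\beta=1$ is coNP-hard.
- Unless P $=$ NP, $\beta_c$ cannot be computed to accuracy $\varepsilon$ in time $\operatorname{poly}(L,\log(1/\varepsilon))$.
- Unless SETH fails, it cannot be computed in time $\operatorname{poly}(L)\,\varepsilon^{-c}$ for any $c<1/2$.

*Proof of a).* If $|S^-|=1$, Theorem 3 applies directly.

Suppose $b=\max S^+\le\min S^-$. Let $q_i^0$ be the lowest-degree term of $q_i$. Replacing $q$ by $q^0$ cannot decrease $\rho$. Conversely, if $P(x)\ge rq^0(x)$, then as $s\to0$,
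$$P(sx)\ge s^bP(x)\ge rq^0(sx)\ge(1-o(1))\,rq(sx).$$
Thus the replacement leaves $\rho$ unchanged. If $\min S^+\ge\max S^-$, the same argument applies with the leading terms of the $q_i$, the exponent $\min S^+$ and $s\to\infty$.

In both cases, we test admissibility on the original system and compute $\rho$ for the monomial dampings, as in Theorem 3. ∎

For b), we encode a CNF formula $\Phi$ with $m\ge1$ variables and $J\ge1$ nonempty clauses. Assignments become $2^m$ points on a parabola. We build a function below the parabola that touches it if and only if $\Phi$ is satisfiable. Put $\gamma=4^{-m-1}/J$.

**Lemma 7.** One can construct a function $g(s)$, $s\ge0$, from $1$ and $s$ by $\operatorname{poly}(|\Phi|)$ binary maxima and positive rational linear combinations, such that:

1. $g(s)\le\min(1+2s,\,1+s^2)$, and the same holds for every intermediate result;
2. if $\Phi$ is satisfiable, then $g(s)=1+s^2$ for some $s\in[2^{-m-1},1]$;
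3. if $\Phi$ is unsatisfiable, then $g(s)\le1+s^2-\gamma$ for all $s\ge0$.

*Proof.* For $\theta\in[0,1]$, let $\tau_\theta(s)=1+s^2-(s-\theta)^2$ be the tangent to the parabola at $\theta$. Then
$$\tfrac12(\tau_\theta+\tau_{\theta'})+\tfrac14(\theta-\theta')^2=\tau_{(\theta+\theta')/2}.\tag{7}$$

An assignment $\omega\in\{0,1\}^m$ directs a bisection starting from $(\theta_0,\theta_0')=(0,1)$. At step $j$, keep the endpoint $\theta_j=\theta_{j-1}$ if $\omega_j=0$, and $\theta_j=\theta'_{j-1}$ if $\omega_j=1$. The other endpoint is $\theta_j'=\frac12(\theta_{j-1}+\theta'_{j-1})$. Let $s_\omega=\frac12(\theta_m+\theta_m')$. The map $\omega\mapsto s_\omega$ is a bijection onto the odd multiples of $2^{-m-1}$ in $(0,1)$.

For the literal "$\omega_i=c$", start from $X_0=1$ and $X_0'=2s$, and put
$$X_j=\max(X_{j-1},X'_{j-1})\quad(j\ne i),\qquad X_j'=\tfrac12(X_{j-1}+X'_{j-1})+4^{-j}.$$
At step $i$, put $X_i=X_{i-1}$ if $c=0$, and $X_i=X'_{i-1}$ if $c=1$. The *value* of the literal is $X'_{m+1}$.

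Fix $s$. By (7) and induction, $(X_j,X'_j)=(\tau_{\theta_j}(s),\tau_{\theta'_j}(s))$ for some bisection whose $i$th choice is $c$. The value of the literal is therefore
$$1+s^2-(s-s_{\omega'})^2\qquad\text{for some }\omega'\text{ with }\omega'_i=c.\tag{8}$$
Each maximum keeps the endpoint nearer to $s$. Thus, if $s=s_\omega$ and $\omega_i=c$, the bisection follows $\omega$ and the value is $1+s^2$.

Let the value of a clause be the maximum of the values of its literals. Let $g$ be the average of the values of the clauses. Properties 1 and 2 follow.

For property 3, let $s_\omega$ be a grid point nearest to $s$, and take a clause violated by $\omega$. For each of its literals, (8) holds with $\omega'\ne\omega$, so $|s-s_{\omega'}|\ge2^{-m-1}$. This clause has value at most $1+s^2-4^{-m-1}$, and averaging gives the claim. ∎

Next we remove the maxima. For a mixed pair, put
$$k=\min S^-,\quad k'=\max S^-,\quad a=\min S^+,\quad b=\max S^+.$$
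Then $k'>k$, and both $\nu=b-k+1$ and $\kappa=k'-a+1$ are at least $2$.

A *circuit* has an input $t>0$ and the constant $1$. Each gate forms a positive rational linear combination of earlier signals, a product of two earlier signals, or the $\kappa$th root of an earlier gate. Put $\eta=\gamma/(10^4\kappa)$.

**Lemma 8.** One can construct in polynomial time an integer $W=\operatorname{poly}(|\Phi|)$ and a circuit whose last gate is a root, with the following properties. Let $G(t)$ be its output and $F(t)=\log\big(G(t)/(1+t^{k'-k})\big)$.

1. If $\Phi$ is satisfiable, then $F(t_*)\ge-\eta$ for some $t_*\in[2^{-m-1},1]$, and all signals at $t_*$ are at most $2^\kappa$.
2. If $\Phi$ is unsatisfiable, then $F(t)\le-9\eta(1+\log^+t)$ for all $t>0$.
3. If the result of each gate is multiplied by a factor in $[e^{-u_-},e^{u_+}]$, where $u_\pm\ge0$, then $\log G$ changes by an amount in $[-Wu_-,Wu_+]$.

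*Proof.* Compute $s=t^{k'-k}$ by products. Let $D$ be the number of maxima in Lemma 7, and let $R=\kappa^p$ with the least $p\geq1$ such that $R\ge D/\eta$. Replace each $\max(X,X')$ by
$$2\Big(\tfrac12\big((X/2)^R+(X'/2)^R\big)\Big)^{1/R}.\tag{9}$$
This takes $O(p)$ gates, by repeated $\kappa$th powers and roots. It lies between $2^{-1/R}\max(X,X')$ and $\max(X,X')$. The resulting function $\tilde g$ therefore satisfies $e^{-\eta}g\le\tilde g\le g$. Define
$$G=\big((1+s)^{\kappa-2}(\tilde g+2s)\big)^{1/\kappa},\qquad\text{so that}\qquad\kappa F=\log\frac{\tilde g+2s}{(1+s)^2}.$$
Property 1 follows from Lemma 7.

Let $\Phi$ be unsatisfiable. For $s\le16$,
$$\kappa F\le-\gamma/289\le-\gamma(1+\log^+s)/1100.$$
For $s\ge16$, the bound $\tilde g\le1+2s$ gives
$$\kappa F\le\log(4/s)\le-\tfrac14(1+\log s).$$
Since $\log^+s\ge\log^+t$, property 2 follows.

For property 3, give weight zero to $t$ and to $1$. The weight of a gate is one plus, respectively, the largest input weight for a linear combination, the sum of the input weights for a product, and the input weight divided by $\kappa$ for a root. By induction, the logarithm of a signal of weight $w$ changes by an amount in $[-wu_-,wu_+]$.

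Suppose the inputs of (9) have weight at most $w$. A $\kappa$th power, formed by $\kappa-1$ products, multiplies the weight plus one by $\kappa$. The $R$th powers in (9) thus have weight at most $R(w+2)-1$, and their average has weight at most $R(w+2)$. After the $p$ roots the weight is at most $w+4$. Hence (9) adds at most $5$ to the weight. Outside the blocks (9) there are only a constant number of products, so the output has polynomial weight. ∎

*Proof of Theorem 4 b).* Put
$$\varepsilon=\frac{\eta}{4(\nu+1)(W+1)},$$
and let $Z=\kappa^{p'}$ be the least power of $\kappa$ with $Z\ge(m+1)/\varepsilon$. Remove all gates that do not lead to the output.

The network has a node with state $t=z_0$, nodes $z_1,\dots,z_{p'}$, and one node for each gate, in this order. Node $z_j$ is a root node with input $z_{j-1}$. The state $z=z_{p'}$ takes the place of the constant $1$. For a linear or product gate, let $Q$ be its defining polynomial, made homogeneous of degree $\nu$ by powers of $z$. Write $x$ for the state of the node being defined, and $x_{\rm out}$ for the state of the output node. The dynamics are as follows.

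| Node | Coupling $P_i$ | Damping $q_i$ |
|---|---|---|
| root with input $x'$ | $x^{a-1}x'$ | $x^{k'}$ |
| linear or product gate | $x^{k-1}Q$ | $x^k$ |
| $t$ | $(1+4\eta)\,t^kx_{\rm out}z^{\nu-2}$ | $t^k+t^{k'}$ |

The couplings have degrees $a$, $b$ and $b$, so the system lies in $\mathcal C(S^+,S^-)$. Every node leads to $t$ through earlier nodes. Node $t$ leads to every gate, and every linear gate has $z$ as a head. Thus the hypergraph is strongly connected, and $\beta_c=1/\rho$ by Theorem 1.

At the first two kinds of node, the witness inequality of level $r>0$ is equivalent to $x\le(x'/r)^{1/\kappa}$ and to $x\le Q/r$, respectively. If $t=0$, these force all states to vanish. For $t>0$, let $z_r(t)$ and $G_r(t)$ be the values of $z$ and $x_{\rm out}$ when all these bounds are equalities. By monotonicity, a witness of level $r$ exists if and only if
$$\Delta_r(t)=\log\frac{(1+4\eta)\,G_r(t)\,z_r(t)^{\nu-2}}{r\,(1+t^{k'-k})}\ge0\qquad\text{for some }t>0.$$

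Let $|\log r|\le2\varepsilon$. We have $\log z_r(t)=(\log t)/Z-c\log r$, where $c=\sum_{j=1}^{p'}\kappa^{-j}\le1$. The gate nodes therefore evaluate the circuit with perturbations as in property 3 of Lemma 8, with
$$u_\pm=\frac{\nu\log^+(t^{\pm1})}{Z}+2(\nu+1)\varepsilon.$$
The factor $z_r^{\nu-2}/r$ obeys the same bounds. Hence
$$-(W+1)u_-\le\Delta_r(t)-F(t)-\log(1+4\eta)\le(W+1)u_+.\tag{10}$$
By the choice of $\varepsilon$ and $Z$, we have $(W+1)u_+\le\eta(1+\log^+t)$ for all $t$, and $(W+1)u_-\le\eta$ for $t\ge2^{-m-1}$. Also $3\eta\le\log(1+4\eta)\le4\eta$.

If $\Phi$ is satisfiable, (10) gives $\Delta_r(t_*)\ge\eta$ for $r=e^{2\varepsilon}$. Then $\beta_c\le e^{-2\varepsilon}$.

If $\Phi$ is unsatisfiable, (10) gives $\Delta_r(t)\le-4\eta$ for $r=e^{-2\varepsilon}$ and all $t>0$. Then $\beta_c\ge e^{2\varepsilon}$.

Thus the origin is GAS at $\beta=1$ exactly when $\Phi$ is unsatisfiable, and computing $\beta_c$ to accuracy $\varepsilon$ decides $\Phi$. Finally,
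$$L=\operatorname{poly}(|\Phi|),\qquad1/\varepsilon=4^m\operatorname{poly}(|\Phi|).$$
A running time $\operatorname{poly}(L,\log(1/\varepsilon))$ would give P $=$ NP. A running time $\operatorname{poly}(L)\varepsilon^{-c}$ would decide $\Phi$ in time $2^{2cm}\operatorname{poly}(|\Phi|)$, which contradicts SETH when $c<1/2$. ∎

**Remark 3.** In these instances only one node has a damping with two terms. Without such a node, Theorem 3 gives a running time polynomial in $\log(1/\varepsilon)$. That one nonconvex direction can cause hardness goes back to [18]. The recursion in Lemma 7 is related to the folding constructions of [19], [20]. It uses no subtraction, which is what allows a Metzler system to carry it out.

## VII. Systems with two stable layers

One might expect the problem to become easy when every layer is stable and its spectrum is known. The next result shows that it does not.

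**Theorem 5.** All conclusions of Theorem 4 b) hold for the systems
$$\dot x=(\beta B_2-\mathcal I)x^2+(\beta B_3-\mathcal I)x^3$$
on strongly connected hypergraphs, where $B_2$ and $B_3$ are rational and nonnegative with $\rho(B_2)=\rho(B_3)=0$.

*Proof.* Take the construction above with $k=a=2$ and $k'=b=3$, so that $\nu=\kappa=2$. We modify it in three steps.

First, at each root gate of the circuit, use the coupling $x'z$ and the damping $x^2$. The nodes $z_j$ are unchanged. The witness inequality at such a gate becomes $x\le(x'z/r)^{1/2}$. This perturbation is within the bounds $u_\pm$, so (10) remains valid.

Second, let $\zeta=2^{-m-2}\varepsilon$. Add the damping $\zeta x^3$ at every gate node and the damping $\zeta x^2$ at $z_1,\dots,z_{p'}$. This cannot increase $\rho$, so the unsatisfiable case is unaffected. In the satisfiable case, take the witness of level $r=e^{2\varepsilon}$ at $t_*$. All its perturbation factors are at most one, so its gate states are at most $4$. Moreover, $z_j\ge t_*/r\ge2^{-m-2}$. At this witness each damping grows by a factor of at most $1+\varepsilon$. Hence $\rho\ge e^\varepsilon$, and accuracy $\varepsilon$ still separates the two cases.

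Third, every damping now has the form $d_ix_i^2+d_i'x_i^3$ with $d_i,d_i'>0$. Substitute $x_i=(d_i/d_i')\xi_i$, and divide $P_i$ and $q_i$ by $d_i^3/(d_i')^2$. The dampings become $\xi_i^2+\xi_i^3$, while $\rho$ and the hypergraph are unchanged.

It remains to compute the spectral radii from (1). Let $B_jx^j\ge rx^{[j]}$ with $r>0$ and $x\ge\mathbf 0$. In $B_2$, node $t$ is the tail of no hyperedge, so $t=0$. In $B_3$, the output node is the tail of no hyperedge, because it is a root gate. So $x_{\rm out}=0$, and again $t=0$. Every hyperedge whose tail is not $t$ has a head earlier than its tail. Induction gives $x=\mathbf 0$, and therefore $\rho(B_2)=\rho(B_3)=0$. ∎

**Remark 4.** All eigenvalues of both layers equal $-1$. By Theorem 1 with $v=w=\mathbf 1$, each layer alone is GAS for every coupling strength. Their sum may be stable or unstable, and no polynomial-time test distinguishes the two cases unless P $=$ NP. This limits the layer-wise analysis proposed in [1].

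## VIII. Feedback control with different orders

The question of feedback whose order differs from that of the plant is raised in [1, Sec. VII]. Whenever the closed loop is a Metzler system satisfying Assumption 1, Theorem 3 computes its stability margin. For feedback that uses only each node's own state, we obtain an explicit answer.

**Corollary 2.** Consider $\dot x=(B-s\mathcal I)x^k+u$, where $B$ is nonnegative and $\rho(B)>s>0$.

a) If $p\ne k$, no feedback $u=-cx^{[p]}$ with $c>0$ makes the origin GAS.

b) If $1\le p<k<p'$, the feedback $u=-c(x^{[p]}+x^{[p']})$ makes it GAS whenever $c>\rho(B)-s$.

*Proof.* In a), the pair $(\{k\},\{k,p\})$ is not mixed. The proof of Theorem 4 a) shows that only the damping of degree $k$ matters. By (1), $\rho=\rho(B)/s>1$.

In b), the inequality $x^{[p]}+x^{[p']}\ge x^{[k]}$ gives $\rho\le\rho(B)/(s+c)<1$. The closed loop is admissible with $v=w=\mathbf 1$. Both claims now follow from Theorem 1. ∎

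## IX. Further discussion

### A. Cooperative Lotka–Volterra systems

For $S^+=S^-=\{2,3\}$, every coupling in the table of Section VI is divisible by the state of its own node. The hard instances then have the form $\dot x=\operatorname{diag}(x)(A_1x+A_2x^2)$ with Metzler $A_1$ and $A_2$. Hence Theorem 4 b) also applies to global extinction in cooperative Lotka–Volterra systems with three-body terms and zero intrinsic growth rates.

### B. Scope of the results

The algorithm does not decide stability at $\beta=\beta_c$. Its time bound relies on the ellipsoid method, and we make no claim about practical speed. The hard instances are directed, and their individual layers are reducible. Our lower bounds do not cover supersymmetric tensors, or systems in which every layer is irreducible.

## X. Conclusions

For Metzler systems with rational weights and damping at every node, the threshold for global stability can be approximated on any hypergraph, in time polynomial in the input length and in the inverse of the accuracy. On strongly connected hypergraphs, short chains of positive vectors certify it. The coupling and damping orders determine the price of high accuracy. It is polylogarithmic for pairs that are not mixed. For mixed pairs, stability is coNP-hard, and under SETH the optimal exponent of $1/\varepsilon$ is exactly $1/2$.

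Two questions remain. One is whether undirected hypergraphs admit faster algorithms. The other is how well the cheapest stabilizing feedback can be approximated when each node has its own gain.

## Appendix

*Proof of Lemma 5.* As in [17], we reduce the problem to sums of two exponentials. Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$ and $\theta_*=e^a/(e^a+e^b)$. The difference
$$\log(e^a+e^b)-\big(\theta a+(1-\theta)b+H(\theta)\big)$$
is the relative entropy of $\theta$ with respect to $\theta_*$. It lies between $0$ and $(\theta-\theta_*)^2/(\theta_*(1-\theta_*))$.

For a positive integer $K$, let $\Theta$ consist of the $2K+1$ numbers $j^2/(2K^2)$ and $1-j^2/(2K^2)$ with $0\le j\le K$. If $\theta_*\le1/2$, let $\theta$ be the largest element of $\Theta$ not exceeding $\theta_*$. Then $\sqrt{\theta_*}-\sqrt\theta\le1/(\sqrt2K)$, so $(\theta_*-\theta)^2\le2\theta_*/K^2$. The difference above is then at most $4/K^2$. The case $\theta_*\ge1/2$ is symmetric.

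Let $h(\theta)\in[H(\theta)-1/(4K^4),H(\theta)]$ be a dyadic number with $O(\log K)$ bits, computed by a fixed polynomial-time rule. Define
$$M(a,b)=\max_{\theta\in\Theta}\big(\theta a+(1-\theta)b+h(\theta)\big).$$
The function $M$ is nondecreasing, satisfies $M(a+c,b+c)=M(a,b)+c$, and obeys
$$\log(e^a+e^b)-5/K^2\le M(a,b)\le\log(e^a+e^b).$$

Points of $\Theta$ are at least $1/(2K^2)$ apart, and $H''\le-4$. Consecutive chord slopes of $H$ therefore decrease by at least $2/K^2$. Rounding changes each slope by at most $1/(2K^2)$, so $h$ is concave on $\Theta$. Hence the smallest maximizer in $M(a,b)$ can be found by binary search.

Now take one of the polynomials $P_i$ or $q_i$, with $T$ terms, and put $K=\lceil\sqrt{10T/\delta}\,\rceil$. Let $z_1,\dots,z_T$ be the logarithms of its terms, as affine functions of $y$. Round their constant terms down to dyadic numbers, with error at most $\delta/2$. Define
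$$F_1=z_1,\qquad F_{j+1}=M(z_{j+1},F_j),$$
and take $F_T$ as $\pi_i$ or $\psi_i$. It is a lower approximation with error at most $\delta/2+5T/K^2\le\delta$. This is property 1.

Fixing one $\theta\in\Theta$ in each application of $M$ gives a nondecreasing affine function of polynomial bit length, and $F_T$ is the maximum of these functions. Let the piece at a point be the one obtained from the smallest maximizers there. This gives property 2.

For $\psi_i$, order the terms by increasing degree. Then each $z_{j+1}-F_j$ is increasing in $y_i$ and tends to infinity. Its smallest maximizer is thus nondecreasing in $y_i$ and eventually equals $1$. The piece changes at most $2K(T-1)\le9d^{3/2}\delta^{-1/2}$ times, and the last piece has slope $k_i$. This proves property 3. ∎
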